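# Limits of Nesterov Momentum for Cubic-Regularized Nonconvex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent, started at the origin with a small step size, globally minimizes a cubic-regularized indefinite quadratic whenever the linear term has a nonzero component $b^{(1)}$ along the bottom eigenvector. We show that this guarantee does not survive Nesterov acceleration. For every fixed step size and every predetermined momentum sequence $\theta_t\in[0,1]$ tending to one, there are two-dimensional instances on which Nesterov's method, started at the origin, converges to a spurious local minimizer.

We then determine, up to constant factors, how much momentum is safe. Take normalized instances with $|b^{(1)}|\ge e^{-L}$ for large $L$, and a small constant step size. A nondecreasing schedule converges globally on all of them only if $1-\theta_t\gtrsim\min\{1,L/t\}$ for every $t\le e^{cL}$. Conversely, the schedule $\theta_t=t/(t+CL)$ converges globally with error $O(L^2/t^2)$.

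## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric but not necessarily positive semidefinite, let $b\in\mathbb R^d$ and $\rho>0$, and consider the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x):=\tfrac12x^TAx+b^Tx+\tfrac\rho3\|x\|^3. \tag{P.cu}
$$

Cubic-regularized Newton methods solve such a problem at every step [8, 16]. Besides its global minimizer, $f$ can have saddle points and a spurious local minimizer.

Carmon and Duchi [7] analyze two solvers for (P.cu). Write $b^{(1)}$ for the component of $b$ along the bottom eigenvector of $A$, and suppose it is nonzero. Gradient descent from the origin then converges globally, with error of order $1/t$ up to logarithmic factors. Krylov subspace solutions have error of order $t^{-2}\log^2(2\|b\|/|b^{(1)}|)$. Carmon and Duchi observe that these rates parallel those of gradient descent and of Nesterov's method [15] in convex optimization.

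This parallel suggests applying Nesterov's method directly to $f$. Starting from $x_{-1}=x_0=0$, it iterates

$$
y_t=x_t+\theta_t(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\eta\nabla f(y_t), \tag{1}
$$

with a step size $\eta>0$ and a predetermined momentum schedule $\theta_t\in[0,1]$. The choice $\theta_t\equiv0$ is gradient descent. We ask how far $\theta_t$ can be raised before global convergence is lost, and what rate is attainable at that point.

### 1.1 Outline of our results

**A lower bound on friction.** We call $1-\theta_t$ the *friction*. We exhibit a single $2\times2$ matrix on which every schedule with $\theta_t\to1$ fails, for every sufficiently small step size. For an open set of vectors $b$, the iterates converge to the spurious minimizer (Theorem 3.1). This covers the standard schedules [3, 15].

The construction is quantitative. Let $\mathcal P(L)$ be the class of instances with

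$$
\|A\|\le1,\qquad \rho\le1,\qquad \|x_\star\|\le2,\qquad |b^{(1)}|\ge e^{-L},
$$

where $x_\star$ is the global minimizer. For constant $\eta$ and large $L$, every nondecreasing schedule that converges globally on $\mathcal P(L)$ has friction at least a constant times $\min\{1,L/t\}$ for all $t\le e^{cL}$ (Corollary 3.2). A nondecreasing schedule that works for all $L$ at once, as gradient descent does, has worst-case error at least $c/t$ (Corollary 3.3).

**A matching guarantee.** That much friction is also sufficient. With a small constant step size, the schedule $\theta_t=t/(t+CL)$ has error $O(L^2/t^2)$ on all of $\mathcal P(L)$, in every dimension (Theorem 4.1). It uses no restarts, eigenvector computations or subspace minimization. Thus the least friction compatible with global convergence produces a squared logarithm, as in the Krylov bound.

### 1.2 Prior work

The closest work is [7], which combines [5, 6]. Its analysis of gradient descent relies on the iterates having monotone norm and fixed signs in the eigenbasis of $A$. Momentum can destroy both properties. Beck and Vaisbourd [4] use sign invariance to prove global convergence of projected and conditional gradient methods for the trust-region problem.

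Several algorithms obtain accelerated rates by computing approximate eigenvectors, and some then apply Nesterov's method to a convex reformulation [11, 12, 13]. Accelerated methods for general nonconvex functions, such as [14], find approximate second-order stationary points, and the spurious minimizer is such a point. O'Neill and Wright [17] study how quickly momentum methods leave a saddle point. Wang and Abernethy [19] consider (P.cu) itself and study how heavy-ball momentum shortens the time to reach a benign region. We know of no earlier result that determines which schedules in (1) select the global minimizer, or that proves an accelerated global rate for (1) on (P.cu).

Schedules of the form $t/(t+r)$ with large $r$ come from convex optimization [9, 18]. Our proofs also borrow the backward weights of Attouch and Cabot [2], an energy for Hessian-driven damping in the spirit of [1], Sturm's comparison of solutions of a second-order equation, and Hermite's treatment of the Lamé equation [20, Ch. 23]. The interaction of two distant pulses in Appendix A.1 resembles a calculation of Frank, Gontier and Lewin [10] for Lieb–Thirring inequalities.

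### 1.3 Paper organization

Section 2 collects identities for (P.cu). Section 3 gives the lower bounds, and Section 4 gives the matching guarantee. Section 5 treats the case $b^{(1)}=0$, and Section 6 discusses the scope of the results. The appendices prove the two theorems.

## 2 Preliminaries

**Notation.** Superscripts $x^{(i)}$ denote coordinates in an eigenbasis of $A$, ordered by increasing eigenvalue. We write $\lambda_{\min}$ for the least eigenvalue and set

$$
\beta=\|A\|,\qquad R=\|x_\star\|,\qquad A_\star=A+\rho RI,\qquad \lambda_\star=\lambda_{\min}+\rho R .
$$

The letters $c$ and $C$ denote positive numerical constants that may change between occurrences.

**Structure of the solution.** The global minimizer satisfies $A_\star x_\star=-b$ and $A_\star\succeq0$ [8, Thm. 3.1]. In particular, $\lambda_\star R\ge|b^{(1)}|$. For a point $x$, put

$$
e=x-x_\star,\qquad M=\tfrac12\|e\|^2,\qquad \mu=\rho(R-\|x\|),\qquad F=f(x)-f(x_\star).
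$$

Direct expansion, as in [7, Sec. 2.2], gives

$$
F=\tfrac12e^TA_\star e+\tfrac\rho6(R-\|x\|)^2(R+2\|x\|),\qquad \nabla f=A_\star e-\mu x. \tag{2}
$$

Since $x^Te=M+\frac12(\|x\|^2-R^2)$, we also have

$$
e^T\nabla f=P-\mu M,\qquad F+\lambda_\star M\le P\le3F, \tag{3}
$$

where $P=e^TA_\star e+\frac\rho2(R-\|x\|)^2(R+\|x\|)$. Finally, the first coordinate of (1) obeys

$$
x^{(1)}_{t+1}=\bigl(1+\eta\mu(y_t)-\eta\lambda_\star\bigr)y_t^{(1)}-\eta b^{(1)}. \tag{4}
$$

## 3 Lower bounds on friction

### 3.1 A two-dimensional trap

Our instances have $d=2$ and

$$
A=-\operatorname{diag}(1,\omega^2),\qquad \omega=\tfrac1{10},\qquad \rho=1. \tag{5}
$$

For small $b$, the objective has two wells, near $(\pm1,0)$. The sign of $b^{(1)}$ decides which is deeper.

**Theorem 3.1.** *There are numerical constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $0<\eta\le c_0$ and $\tau\in\mathbb N$. Let $\theta_t\in[0,1]$ be any schedule satisfying*

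$$
1-\theta_t\le c_0\sqrt\eta\qquad\text{for all }t\ge\tau .
$$

*Then there is a nonempty open set of vectors $b$, all satisfying*

$$
\eta^{C_0}e^{-2\tau\sqrt\eta}\le|b^{(1)}|\le\|b\|\le\eta, \tag{6}
$$

*for which the iterates (1) on instance (5) converge to a strict local minimizer with value at least $f(x_\star)+|b^{(1)}|$. For another $b$ satisfying (6), they converge to a saddle point with value at least $f(x_\star)+\frac17$.*

For $\theta_t=t/(t+r)$ we may take $\tau=\lceil r/(c_0\sqrt\eta)\rceil$. This schedule therefore fails on an instance with $|b^{(1)}|\ge\eta^Ce^{-Cr}$.

Appendix A contains the proof, which has three ideas. First, a small $b$ keeps the iterates near the origin until the friction has become weak. The two entries of $b$ set the times at which the two coordinates leave.

Second, we choose these times so that the slow coordinate $x^{(2)}$ is returning from an excursion when $x^{(1)}$ begins its own. The regularizer then transfers a little energy from $x^{(2)}$ to $x^{(1)}$. On its return, $x^{(1)}$ has enough speed to pass through zero.

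Third, the iterates might later cross back. A continuity argument produces an instance on which they have too little energy to do so.

### 3.2 Consequences for momentum schedules

**Corollary 3.2.** *Let $\eta\in(0,1]$ and $L\ge C\log(2/\eta)$, and let $\theta_t$ be nondecreasing. If $x_t\to x_\star$ on every two-dimensional instance in $\mathcal P(L)$, then*

$$
1-\theta_t\ge c\min\{\sqrt\eta,\;L/t\}\qquad\text{for all }1\le t\le e^{cL}.
$$

*Proof.* Fix $t$, put $h=\min\{\sqrt{c_0\eta},\,L/(4t)\}$, and suppose that $1-\theta_t\le c_0h$. Theorem 3.1, with step size $h^2$ and $\tau=t$, gives an objective $f$ on which the method fails. Running (1) on $(h^2/\eta)f$ with step size $\eta$ produces the same iterates.

The rescaled instance has $|b^{(1)}|\ge h^{2C_0+2}e^{-L/2}$, which is at least $e^{-L}$ by our restrictions on $\eta$ and $t$. It therefore belongs to $\mathcal P(L)$, a contradiction. ∎

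The same rescaling shows that every schedule with $\theta_t\to1$ fails on some instance, whatever the step size.

**Corollary 3.3.** *Let $\eta\in(0,1]$ and let $\theta_t$ be nondecreasing. Suppose that $x_t\to x_\star$ on every instance in $\bigcup_L\mathcal P(L)$. Then for each $t\ge1$, some convex instance in this union has $f(x_t)-f(x_\star)\ge c/t$.*

*Proof.* Letting $L\to\infty$ in Corollary 3.2 gives $1-\theta_j\ge c\sqrt\eta$ for all $j$. Take $d=1$ and $f(x)=\lambda(|x|^3/3-x)$, which is minimized at $1$. While $y_j\in[0,1]$, the steps $v_j=x_j-x_{j-1}$ satisfy

$$
0\le v_{j+1}\le(1-c\sqrt\eta)v_j+\eta\lambda .
$$

Hence $v_j\le\lambda/c$. With $\lambda=c/(2t+2)$, the iterates stay in $[0,\frac12]$ through time $t$. The error there is at least $5\lambda/24$. ∎

## 4 Convergence guarantees under logarithmic friction

The next theorem shows that Corollary 3.2 is sharp for small constant step sizes.

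**Theorem 4.1.** *Let $b^{(1)}\ne0$, and run (1) with*

$$
\eta\le\frac c{\beta+\rho R},\qquad \theta_t=\frac t{t+r},\qquad r\ge C\log\frac R{\eta|b^{(1)}|}.
$$

*Then for every $t\ge0$ we have $\|x_t\|\le CR$ and*

$$
f(x_t)-f(x_\star)\le\frac{R^2}\eta\Bigl(\frac r{t+r}\Bigr)^2 .
$$

*For $t\ge r/\sqrt{\eta\lambda_\star}$, the right-hand side may be multiplied by $e^{-cr}$.*

On $\mathcal P(L)$ with $L\ge1$, we may take $\eta$ constant and $r=CL$, which gives error $O(L^2/t^2)$. If also $r\ge C\log(R^2/(\eta\varepsilon))$, the error is at most $\varepsilon$ once

$$
t\ge r\min\Bigl\{\frac1{\eta\lambda_\star},\ \frac{R^2}{\eta\varepsilon}\Bigr\}^{1/2}.
$$

The gradient descent bound [7, Thm. 3.1] has the same minimum, up to a constant, without the square root.

Appendix B contains the proof. To motivate it, consider the gradient flow of $f$ on the half-space where $x^{(1)}b^{(1)}<0$. Identity (3) and the continuous version of (4) give

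$$
\frac d{dt}\log\frac M{|x^{(1)}|}\le-\frac FM .
$$

The nonconvex term $\mu$ cancels, because it drives $M$ and $x^{(1)}$ at the same rate. The ratio $M/|x^{(1)}|$ is an increasing function of the hyperbolic distance to $x_\star$ in this half-space.

The cancellation persists under momentum, provided that the denominator varies slowly relative to the friction. The difficulty is that our pointwise bound on $\mu(y_t)$ is too weak to ensure this. We show instead that $\mu(y_t)$ is, up to a small error, the increment of a small sequence. Its effect therefore averages out.

## 5 The hard case

When $b^{(1)}=0$, we can use the data perturbation of [6, 7].

**Corollary 5.1.** *Let $d>2$, $\bar R\ge R$, $0<\varepsilon\le\rho\bar R^3$ and $\delta\in(0,1)$. Replace $b$ by $\tilde b=b+(\varepsilon/\bar R)u$, where $u$ is uniform on the unit sphere. Run (1) on the perturbed problem with*

$$
\eta\le\frac c{\beta+\rho\bar R},\qquad \theta_t=\frac t{t+r},\qquad r\ge C\log\frac{2\sqrt d\,\bar R^2}{\eta\varepsilon\delta}.
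$$

*With probability at least $1-\delta$, we have $f(x_t)-f(x_\star)\le C\varepsilon$ for all $t\ge r\bar R/\sqrt{\eta\varepsilon}$.*

*Proof.* Put $\sigma=\varepsilon/\bar R$. By [7, Lemma E.1], the perturbation changes $R^2$ by at most $2\sigma/\rho$, and $|\tilde b^{(1)}|\ge\sigma\delta/\sqrt d$ with probability at least $1-\delta$. The perturbed solution thus has norm at most $2\bar R$, and Theorem 4.1 bounds the perturbed error by $4\varepsilon$. Returning to $f$ costs at most $\sigma(\|x_t\|+R)\le C\varepsilon$. ∎

## 6 Discussion

**Comparison with convex problems.** For smooth convex objectives, one schedule gives the rate $t^{-2}$ on every instance. For (P.cu), a nondecreasing schedule must choose between acceleration and global convergence for all $b^{(1)}\ne0$. The reason is that the escape from a saddle point can occur arbitrarily late, and the friction must still be adequate when it does.

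**Comparison with Krylov methods.** Krylov solutions need no estimate of $b^{(1)}$, while Corollary 3.2 shows that accelerated nondecreasing schedules need one. The logarithms also differ. At the largest permitted step size, ours has $(\beta+\rho R)R$ where the Krylov bound has the smaller quantity $\|b\|$.

**Scope.** Theorem 3.1 concerns the limit of the iteration (1) with a predetermined schedule. It does not cover adaptive restarts or post-processing of the iterates. We have not optimized the constants, and we do not treat the trust-region problem.

## A Proof of Theorem 3.1

Throughout, $f$ is given by (5) and $h=\sqrt\eta$. For $b=0$ there are five critical points, all nondegenerate:

- a local maximum at the origin;
- two saddle points $(0,\pm\omega^2)$, with value $-\omega^6/6$;
- two minima $(\pm1,0)$, with value $-1/6$.

For small $b$, the critical points and their values move by $O(\|b\|)$.

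### A.1 A frictionless orbit that changes sign

Without friction and with $b=0$, the continuous limit of (1) is

$$
\ddot X=(1-n)X,\qquad \ddot Y=(\omega^2-n)Y,\qquad n=\sqrt{X^2+Y^2}. \tag{7}
$$

Write $(\omega_1,\omega_2)=(1,\omega)$. For any $(k_1,k_2)$, there is a unique solution with $Xe^{-s}\to k_1$ and $Ye^{-\omega s}\to k_2$ as $s\to-\infty$, and it depends continuously on $(k_1,k_2)$. Indeed, the two rescaled coordinates $\xi_i$ solve

$$
\xi_i(s)=k_i-\int_{-\infty}^s\frac{1-e^{-2\omega_i(s-s')}}{2\omega_i}\,n(s')\xi_i(s')\,ds',
$$

which is a contraction on a sufficiently negative half-line. These solutions have zero energy:

$$
\dot X^2+\dot Y^2=X^2+\omega^2Y^2-\tfrac23n^3. \tag{8}
$$

Hence $n\le\frac32$ and $|\dot X|\le n$.

**Lemma A.1.** *Let $(k_1,k_2)=(\delta,6\omega^2)$. For all sufficiently small $\delta>0$, the solution has $X(s)<-\frac12$ for some $s$.*

*Proof.* **An almost conserved quantity.** Put

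$$
k=\frac1{1-4\omega^2},\qquad \pi(X)=1-2kX+\frac{kX^2}{1-\omega^2},
$$

and define

$$
I=\tfrac12\pi\dot Y^2-\tfrac12\pi'\dot XY\dot Y+\tfrac14\bigl[(X-X^2)\pi'+\pi''\dot X^2-2(\omega^2-X)\pi\bigr]Y^2 .
$$

If $n$ were replaced by $X$ in (7), the derivative of $I$ would be $\dot XY^2$ times

$$
\tfrac14\bigl[(1-2X)\pi'+3(X-X^2)\pi''\bigr]-(\omega^2-X)\pi'+\tfrac12\pi ,
$$

which vanishes identically. For the true system, therefore,

$$
\dot I=-(n-X)\bigl(X\partial_{\dot X}I+Y\partial_{\dot Y}I\bigr).
$$

Setting $J=I+\frac13|Y|^3$, we obtain

$$
\dot J=(X+|Y|-n)\,Y\dot Y-k(n-X)\,Y(\dot XY-X\dot Y). \tag{9}
$$

Let $q=|Y|+|\dot Y|$. We need three consequences of these formulas.

(a) If $X\ge0$, then (9) gives $|\dot J|\le Cq^3$.

(b) We have $2J=\dot Y^2-\omega^2Y^2+O(nq^2)$. Fix a sufficiently small $\sigma\in(0,\omega^2)$. Whenever $n\le2\sigma$, we then have $q^2\le C(Y^2+|J|)$. If also $Y\ne0$ and $|J|\le\sigma Y^2$, then $\omega/2\le|\dot Y/Y|\le2\omega$.

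(c) By (8) and the definition of $J$,

$$
\dot X^2=X^2-2J-\tfrac23(n^3-|Y|^3)+O\bigl((|X|+|\dot X|)q^2\bigr).
$$

Since $n^3-|Y|^3\le\frac32nX^2$, it follows that $\dot X^2\ge\frac14X^2-J-Cq^4$ whenever $n\le2\sigma$ and $J\le0$.

In what follows, $o(\cdot)$ refers to the limit $\delta\to0$ with $\sigma$ fixed.

**The energy transfer.** Let $U(s)=\frac32\operatorname{sech}^2(s/2)$, which solves $\ddot U=U-U^2$. For $\delta=0$, the solution is $X=0$ and $Y=\omega^2U(\omega s)$. Let $s_0$ be the time at which this $Y$ descends through $\sigma/2$.

For $\delta>0$, the ratio $\dot X/X$ starts at $1$ and has derivative $1-n-(\dot X/X)^2$. It therefore stays in $[0.9,1]$ as long as $n\le0.1$. At time $s_0$ we have $X\asymp\delta$, $Y=\sigma/2+o(1)$ and $\dot Y<0$. Integrating (9) from $-\infty$ gives $J(s_0)=O(\delta)$.

Continue from $s_0$ for as long as $X\le\sigma$ and $|J|\le\sigma Y^2$. By (b), $Y$ stays positive with $\dot Y/Y\in[-0.2,-0.05]$. Both terms of (9) are then nonpositive. Since $X+Y-n\asymp\min\{X,Y\}$,

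$$
-\dot J\asymp Y^2\min\{X,Y\}. \tag{10}
$$

The growth and decay rates also show that $\min\{X,Y\}=o(1)$ uniformly, and that $XY^2$ grows at exponential rate at least $\frac12$.

While $X\le Y$, we thus have $|J|=O(XY^2)=o(Y^2)$. So we reach a time at which $X=Y=:m$. This takes a time tending to infinity, whence $m=o(1)$ and $\delta=o(m^3)$. From then on, (10) gives $-J\asymp m^3$.

The coordinate $X$ needs at most $\frac{10}9\log(1/m)$ further time to reach $\sigma$. During that time $Y\ge m^{11/9}$, so $|J|=o(Y^2)$ persists. We conclude that $X$ reaches $\sigma$ at a time $s_1$ at which

$$
-J\asymp m^3,\qquad J=o(Y^2),\qquad q=o(m),\qquad Y>0>\dot Y. \tag{11}
$$

**The excursion of $X$.** Let $\bar s>0$ satisfy $U(\pm\bar s)=\sigma$, and shift time so that $s_1=-\bar s$. By (8) and (11), $X\to U$ on compact intervals. Every limit of $Y/Y(s_1)$ solves $\ddot\chi=(\omega^2-U)\chi$ and has $I=0$. One solution of this equation is

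$$
\chi(s)=e^{-\omega s}\bigl(3\varphi^2+6\omega\varphi+4\omega^2-1\bigr),\qquad \varphi=\tanh(s/2),
$$

and $\chi(-s)$ is an independent one.

The conserved quantity $I$ is a nonzero quadratic form on the solution space. It vanishes on both of these solutions, since each decays at one end. Its zeros are therefore exactly their multiples.

For small $\sigma$, the function $\chi$ is positive and decreasing at both $\pm\bar s$. The signs in (11) then force the limit to be a positive multiple of $\chi(s)$. By (a), $J$ changes by $o(m^3)$ during the excursion. Hence (11) holds again at the next time $s_2$ at which $X=\sigma$, and $\dot X(s_2)<0$.

**The crossing.** Continue from $s_2$ for as long as

$$
0<X\le\sigma,\qquad q\le m,\qquad |J-J(s_2)|\le\tfrac12|J(s_2)|.
$$

By (c), $\dot X\le-(X^2/4+cm^3)^{1/2}$. This interval therefore has length at most $3\log(1/m)+O(1)$.

By (b), $Y$ decays exponentially while $|J|\le\sigma Y^2$. If that inequality first fails at some moment, then $q=O(m^{3/2})$ at that moment. Since $|\ddot Y|\le\omega^2|Y|$, we have $q=O(m^{3/2-3\omega})=O(m^{1.2})$ for the rest of the interval.

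It follows that $q=o(m)$ and $\int q^3\,ds=o(m^3)$. By (a), the interval can end only with $X=0$ and $\dot X<0$. Finally, (8) gives $n<1$ when $|X|\le\frac12$, so $X$ keeps accelerating until it passes $-\frac12$. ∎

### A.2 Dissipation for arbitrary schedules

Let $p_t=(x_t-x_{t-1})/h$.

**Lemma A.2.** *Let $h$ and $\|b\|$ be sufficiently small. There is a bounded vector field $Z$ on $\{\|x\|\le4\}$ such that, for every schedule in $[0,1]$, the energy*

$$
\mathcal H_t=f(x_t)+\tfrac12\|p_t\|^2+hZ(x_t)^Tp_t
$$

*satisfies*

$$
\mathcal H_{t+1}\le\mathcal H_t-ch^2\bigl(\|\nabla f(x_t)\|^2+\|\theta_tp_t\|^2\bigr). \tag{12}
$$

*Moreover, $\|x_t\|\le2$, $\|p_t\|\le1$, $p_t\to0$, and $x_t$ converges to a critical point. Finally,*

$$
f\le\mathcal H_t+Ch^2\quad\text{on the segment }[x_{t-1},x_t]. \tag{13}
$$

*All bounds are uniform in $b$.*

*Proof.* Using a fixed cutoff, choose a smooth field $\Xi$ that equals $x-x'$ near each critical point $x'$. Write $G=\nabla f(x)$ and $H=\nabla^2f(x)$. By nondegeneracy, for $\|x\|,\|p\|\le4$,

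$$
\|\Xi\|\le C\|G\|,\qquad p^T(D\Xi)p\ge\|p\|^2-C\|G\|^2 .
$$

Put $Z=\frac12\nabla f-\kappa\Xi$ for a small constant $\kappa$, so that $\|Z\|\le\|G\|$.

Suppose that $\|x_t\|\le2$ and $\|p_t\|\le1$, and split the iteration into two steps. The first replaces $p_t$ by $p=\theta_tp_t$. It increases the energy by at most

$$
(1-\theta_t)\bigl(-\tfrac12\|p_t\|^2+h\|G\|\|p_t\|\bigr)\le\tfrac12h^2\|G\|^2 .
$$

The second sets $p_{t+1}=p-h\nabla f(x_t+hp)$ and $x_{t+1}=x_t+hp_{t+1}$. The Hessian of $f$ is Lipschitz. Up to errors $O(h^3(\|p\|^2+\|G\|^2))$, the three terms of the energy therefore change by

$$
\begin{aligned}
&hG^Tp-h^2\|G\|^2+\tfrac12h^2p^THp,\\
&-hG^Tp+\tfrac12h^2\|G\|^2-h^2p^THp,\\
&h^2p^T(DZ)p-h^2Z^TG .
\end{aligned}
$$

Their sum is $-h^2\|G\|^2-\kappa h^2(p^T(D\Xi)p-\Xi^TG)$. Taking $\kappa$ small and then $h$ small proves (12).

Since $\mathcal H_0=0$, we get $f(x_{t+1})+\frac12\|p_{t+1}\|^2\le Ch$. This propagates the bounds on $x_t$ and $p_t$. Summing (12) shows that $\nabla f(x_t)\to0$ and $\theta_tp_t\to0$, and hence that $p_t\to0$. As there are finitely many critical points, $x_t$ converges.

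On the segment $[x_{t-1},x_t]$, we have $f\le\mathcal H_t-\frac12\|p_t\|^2+Ch\|p_t\|$, which gives (13). ∎

### A.3 Steering the iterates onto the orbit

**Lemma A.3.** *Under the hypotheses of Theorem 3.1, there is a vector $b$ with negative entries, satisfying (6) strictly, for which $x_t^{(1)}<-\frac14$ at some time $t$.*

*Proof.* **Linear growth.** For $i=1,2$, let $u_{i,-1}=u_{i,0}=1$ and

$$
u_{i,t+1}=(1+h^2\omega_i^2)\bigl(u_{i,t}+\theta_t(u_{i,t}-u_{i,t-1})\bigr). \tag{14}
$$

The relative increments $w_{i,t}=1-u_{i,t-1}/u_{i,t}$ obey

$$
1-w_{i,t+1}=\frac1{(1+h^2\omega_i^2)(1+\theta_tw_{i,t})}. \tag{15}
$$

By induction, $h^2\omega_i^2/2\le w_{i,t}\le h\omega_i$ for $t\ge1$.

For $t\ge\tau$ and small $c_0$, recursion (15) increases any $w_{i,t}\le h\omega_i/2$ by at least $h^2\omega_i^2/2$. It is also monotone in $w_{i,t}$. Hence $w_{i,t}\ge h\omega_i/2$ for all $t\ge\tau':=\tau+\lceil20/h\rceil$.

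Fix $(k_1,k_2)$ as in Lemma A.1, and set

$$
T=\tau'+\lceil100h^{-1}\log(1/h)\rceil,\qquad a_i=k_i/u_{i,T},\qquad b^{(i)}=-\omega_i^2a_i .
$$

We have $h^{-5}u_{i,\tau'}\le u_{i,T}\le e^{2hT}$, which gives (6) strictly with $C_0=101$. Moreover, $m_t:=\max_ia_iu_{i,t}$ satisfies $m_{\tau'}\le Ch^5$.

**Nonlinear error.** Let $G_i(\cdot,j)$ solve (14) with values $0$ and $1$ at times $j-1$ and $j$. Then

$$
x_t^{(i)}+a_i=a_iu_{i,t}-h^2\sum_{j<t}G_i(t,j+1)\,\|y_j\|\,y_j^{(i)} .
$$

Nonnegative, nondecreasing initial data for (14) produce nonnegative solutions. Splitting $(u_{i,j-1},u_{i,j})$ into multiples of $(1,1)$ and $(0,1)$ therefore shows that

$$
0\le G_i(t,j)\le\frac{u_{i,t}}{w_{i,j}u_{i,j}} .
$$

If $|x_j^{(i)}|\le2a_iu_{i,j}$ for both $i$ and all $j<t$, we deduce that

$$
\Bigl|\frac{x_t^{(i)}+a_i}{a_iu_{i,t}}-1\Bigr|\le C\sum_{j<t}\frac{h^2m_j}{w_{i,j+1}}\le C(h^{-2}m_{\tau'}+m_t)\le C(h^3+m_t). \tag{16}
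$$

The middle step sums two geometric series, with growth rates $ch^2$ before $\tau'$ and $ch$ after it. By induction, (16) holds as long as $m_t$ is below a small constant.

**Passage to the limit.** Suppose the lemma fails for every $c_0$. Then there are counterexamples with $h\to0$ and $\sup_{t\ge\tau}(1-\theta_t)/h\to0$. Interpolate each linearly in the time variable $s=h(t-T)$. On any compact interval, $(x_t,p_t,w_{i,t}/h)$ is eventually bounded and uniformly Lipschitz. A subsequence therefore converges locally uniformly on $\mathbb R$, and the limit of $x_t$ solves (7).

By (15), the limit of $w_{i,t}/h$ solves $\dot W=\omega_i^2-W^2$ on all of $\mathbb R$, with values in $[\omega_i/2,\omega_i]$. The only such solution is $W\equiv\omega_i$. Thus $a_iu_{i,t}\to k_ie^{\omega_is}$, and (16) identifies the limit of $x_t$ as the orbit of Lemma A.1. That orbit passes below $-\frac12$, a contradiction. ∎

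### A.4 Keeping the iterates in the wrong well

We use two facts about the iterates, valid whenever $\|b\|\le h^2$.

1. *If $x_t^{(1)}$ ever falls below $-\frac14$, it goes on to fall below $-\frac12$.* Its velocity is negative when it first passes $-\frac14$. While $-\frac12\le x_t^{(1)}<-\frac14$, inequality (13) forces $\|y_t\|\le0.95$. Each gradient step then decreases the coordinate by at least $ch^2$.

2. *Traversing either strip $0.3\le|x^{(1)}|\le0.5$ lowers $\mathcal H_t$ by at least $ch$.* The traversal takes at least $c/h$ iterations, and $\|\nabla f\|\ge c$ on the strips. The claim follows from (12).

Take $b$ from Lemma A.3, and consider the linear terms $(b^{(1)},\alpha b^{(2)})$ for $\alpha\in[0,1]$. Let $\mathcal S$ be the set of $\alpha$ for which some $x_t^{(1)}<-\frac14$. This set is relatively open and contains $1$.

It does not contain $0$. In that case $x_t^{(2)}\equiv0$, and $x_t^{(1)}$ increases until it exceeds $\frac12$. By fact 2, $\mathcal H_t\le-ch$ from then on. Since $f(0)=0$, inequality (13) prevents the iterates from passing through the origin.

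Let $\alpha_*=\inf\mathcal S$, so that $\alpha_*\notin\mathcal S$. Its iterates converge to a critical point, and we rule out all but the saddle points.

- The limit is not the left minimizer, because $\alpha_*\notin\mathcal S$.
- It is not the local maximum, whose value exceeds $f(0)=\mathcal H_0$.
- Suppose it is the right minimizer. Then there is a time $t'$ such that, for all $\alpha$ near $\alpha_*$, we have $x_t^{(1)}>-\frac12$ up to $t'$, $x_{t'}^{(1)}>0$ and $\mathcal H_{t'}<-\frac1{12}$. By (13), the coordinate stays positive afterwards. Fact 1 excludes all these $\alpha$ from $\mathcal S$, contradicting the definition of $\alpha_*$.

The limit is therefore a saddle point, which proves the last assertion of the theorem.

Now take $\alpha\in\mathcal S$ sufficiently close to $\alpha_*$. Its iterates attain

$$
\mathcal H_t\le-\omega^6/6+Ch^2
$$

before $x_t^{(1)}$ first falls below $-0.3$. By facts 1 and 2, they later satisfy $x_t^{(1)}<-\frac12$ and $\mathcal H_t\le-\omega^6/6-ch$.

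On the line $x^{(1)}=0$, and at both saddle points, $f\ge-\omega^6/6-Ch^2$. So (13) prevents any further crossing, and the iterates converge to the left minimizer $x_-$.

At some finite time they therefore have $x_t^{(1)}<0$ and $f(x_t)+\frac12\|p_t\|^2<-\frac17$. These inequalities persist for all nearby linear terms, and by Lemma A.2 they force convergence to the left minimizer. This gives the open set. Finally, reflecting the first coordinate of $x_-$ lowers $f$ by $2|b^{(1)}x_-^{(1)}|\ge|b^{(1)}|$. ∎

## B Proof of Theorem 4.1

Replacing $f(x)$ by $\eta f(Rx)/R^2$, we assume that $\eta=R=1$. Orient the first eigenvector so that $b^{(1)}=-e^{-L}$. Thus $L$ is the logarithm in the theorem.

Let $\zeta$ be a sufficiently small numerical constant. The constants $c$ and $C$ below do not depend on it. We assume that $\beta+\rho\le\zeta^2/8$, and that $r$ exceeds a sufficiently large multiple of $L/\zeta^2$. In particular,

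$$
e^{-L}\le\lambda_\star\le\zeta^2/8 .
$$

Write $v_t=x_t-x_{t-1}$, $g_t=\nabla f(y_t)$, $\mu_t=\mu(y_t)$ and $M_t=M(x_t)$. Set

$$
\gamma_t=\frac r{t+r},\qquad \nu_t=\zeta^2\gamma_t^2,\qquad E_t=F(x_t)+\tfrac12\|v_t\|^2,\qquad V_t=M_t+\frac{E_t}{\gamma_t^2}.
$$

We use repeatedly that $1/\gamma_{t+1}=1/\gamma_t+1/r$, and that (2) implies $\mu^2\le6\rho F$.

### B.1 Energy and distance

**Lemma B.1.** *If $E_t\le4\nu_t$, then*

$$
\|g_t\|^2\le F(y_t)\le2E_t,\qquad F(x_t)\le\tfrac32F(y_t)+\|v_t\|^2,\qquad E_{t+1}\le E_t-\tfrac14\gamma_t\|v_t\|^2 .
$$

*Proof.* Within distance $1$ of $x_t$, we have $\rho\|x\|\le2\rho+|\mu(x_t)|\le C\zeta$. On this ball, $\nabla^2f\preceq I$, and (2) gives

$$
\|\nabla f\|^2\le\max\{4(\beta+\rho),\,6\rho\|x\|\}\,F\le F .
$$

The first two claims follow by Taylor expansion in each direction between $x_t$ and $y_t$.

Next, $\nabla^2f(x)\succeq-\mu(x)I$. On the segment $[x_t,y_t]$ we have $\mu\le\sqrt{6\rho E_t}+\rho\|v_t\|\le\gamma_t/2$. Therefore

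$$
F(y_t)\le F(x_t)+\theta_tg_t^Tv_t+\tfrac14\gamma_t\|v_t\|^2,\qquad F(x_{t+1})\le F(y_t)-\tfrac12\|g_t\|^2 .
$$

Add $\frac12\|v_{t+1}\|^2=\frac12\|\theta_tv_t-g_t\|^2$ and use $\theta_t^2\le1-\gamma_t$. ∎

Fix a small numerical constant $c_1$. Call a positive sequence $u_{t_0-1},\dots,u_{t_1}$ *admissible* if it satisfies two conditions:

- $|1-u_{t-1}/u_t|\le c_1\gamma_t$ for $t_0\le t\le t_1$;
- for $t_0\le t<t_1$, there is $m_t\ge\mu_t-\lambda_\star$ with

$$
u_{t+1}=(1+m_t)\bar u_t,\qquad \bar u_t:=u_t+\theta_t(u_t-u_{t-1}).
$$

For any sequence $\xi_t$, the ratios $Q_t=\xi_t/u_t$ satisfy the identity

$$
\frac{\xi_t+\theta_t(\xi_t-\xi_{t-1})}{\bar u_t}=Q_t+\hat\theta_t(Q_t-Q_{t-1}),\qquad \hat\theta_t:=\frac{\theta_tu_{t-1}}{\bar u_t}\ge0. \tag{17}
$$

**Lemma B.2.** *Suppose that $E_t\le4\nu_t$ for $t_0\le t<t_1$, and that $u$ is admissible. Then*

$$
\frac{V_{t_1}}{u_{t_1}}\le C\,\frac{V_{t_0}}{u_{t_0}}\exp\Bigl(-c\sum_{t=t_0}^{t_1-1}\frac{E_t}{\gamma_tV_t}\Bigr).
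$$

If some $V_t$ vanishes, the iterates remain at $x_\star$, so we disregard this case.

*Proof.* By (3) and Lemma B.1,

$$
M_{t+1}=(1+\mu_t)M(y_t)-P(y_t)+\tfrac12\|g_t\|^2\le(1+m_t)M(y_t)-\tfrac12F(y_t).
$$

Moreover, $1+m_t\le2$ and

$$
M(y_t)=M_t+\theta_t(M_t-M_{t-1})+\tfrac12\theta_t(1+\theta_t)\|v_t\|^2 .
$$

Put $Q_t=M_t/u_t$ and $D_t=Q_t-Q_{t-1}$. Identity (17) and Lemma B.1 give

$$
D_{t+1}\le\hat\theta_tD_t+\frac{3\|v_t\|^2-E_t/3}{u_{t+1}}. \tag{18}
$$

Define weights backward by $W_{t_1}=1/\gamma_{t_1}$ and $W_t=1+\hat\theta_tW_{t+1}$. Admissibility gives $|\hat\theta_t-\theta_t|\le\gamma_t/4$, so induction shows that $1/(2\gamma_t)\le W_t\le2/\gamma_t$. Let

$$
\Phi_t=Q_t+(W_t-1)D_t+\frac{70E_t}{\gamma_t^2u_t}.
$$

From $|M_t-M_{t-1}|\le\sqrt{2M_t}\,\|v_t\|+\frac12\|v_t\|^2$ we get

$$
(W_t-1)\,u_t|D_t|\le\tfrac12M_t+68E_t/\gamma_t^2 .
$$

Hence $u_t\Phi_t\asymp V_t$. Combining (18) with the energy decrease in Lemma B.1 yields

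$$
\gamma_tu_{t+1}(\Phi_{t+1}-\Phi_t)\le12\|v_t\|^2-\frac{E_t}6+70\Bigl[-\frac{\|v_t\|^2}4+\Bigl(\frac3r+2c_1\Bigr)E_t\Bigr]\le-\frac{E_t}{12}.
$$

Thus $\Phi_{t+1}\le\bigl(1-cE_t/(\gamma_tV_t)\bigr)\Phi_t$, and the lemma follows. ∎

A first consequence is boundedness:

$$
E_j\le4\nu_j\ \text{ for all }j\le t\quad\Longrightarrow\quad V_t\le C\ \text{ and }\ \|x_t\|\le C. \tag{19}
$$

To see this for $t\ge1$, let $t_0\le t$ be the largest index with $\|y_{t_0-1}\|<1$. It exists because $y_0=0$, and it has $V_{t_0}\le C$. For $t_0\le j<t$ we have $\mu_j\le0$, so Lemma B.2 applies with $u\equiv1$.

### B.2 Averaging the nonconvex term

For $\nu>0$, define

$$
z=\nu(A_\star+\nu I)^{-1}x_\star,\qquad S(\nu)=z^Tx_\star+\frac\nu{\nu+\rho},\qquad Z_\nu(x)=\frac{e+z}{M+z^Te+S(\nu)}.
$$

The function $S$ is increasing and at most $2$, and $S(\nu)/\nu$ is decreasing. In the eigenbasis one checks that $\|z\|^2\le S$ and $z^TA_\star z\le\nu S$.

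**Lemma B.3.** *Write $S=S(\nu)$.*

1. *If $\|x\|$ is at most the constant in (19), then $M\le C(S+F/\nu)$.*
2. *The field $Z_\nu$ has norm at most $C/\sqrt S$ and is $(C/S)$-Lipschitz. For $\nu/2\le\nu'\le\nu$, we have $\|Z_{\nu'}-Z_\nu\|\le C(1-\nu'/\nu)/\sqrt S$.*
3. *If $F\le4\nu S$, then $|Z_\nu^T\nabla f+\mu|\le C\nu$.*

*Proof.* For part 1, write $M=\frac12(\|x\|^2-1)-x_\star^Te$. The Cauchy–Schwarz inequality, weighted by $A_\star+\nu I$, gives

$$
(x_\star^Te)^2\le2S(F/\nu+M).
$$

If $\nu\ge\rho$, then $S\ge\frac12$, and so $|\|x\|^2-1|\le CS$. Otherwise $1/\rho\le2S/\nu$, and so $|\|x\|^2-1|\le C\sqrt{F/\rho}\le C\sqrt{SF/\nu}$. Rearranging proves the claim.

For part 2, write

$$
Z_\nu=\frac p{\frac12\|p\|^2+\kappa},\qquad p=e+z,\qquad \kappa=S-\tfrac12\|z\|^2\in[S/2,S].
$$

This expression is $O(S^{-1/2})$, and its derivatives in $p$ and $\kappa$ are $O(S^{-1})$ and $O(S^{-3/2})$. Passing from $\nu$ to $\nu'$ changes $S$, and each eigen-coordinate of $z$, by a relative amount of at most $1-\nu'/\nu$.

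For part 3, let $N\ge S/2$ be the denominator of $Z_\nu$. By (2) and (3),

$$
(e+z)^T\nabla f+\mu N=P+z^TA_\star e+\frac{\mu\nu}{\nu+\rho}.
$$

The three terms on the right are at most $3F$, $\sqrt{2\nu SF}$ and $\sqrt{6\nu SF}$ in absolute value. ∎

Put $S_t=S(\nu_t)$, and let $T$ be the last index with $\nu_T\ge\lambda_\star$. Then

$$
r\le T\le r/\sqrt{\lambda_\star},\qquad \nu_T\le2\lambda_\star .
$$

Let $\psi$ solve the homogeneous version of (4):

$$
\psi_{-1}=\psi_0=1,\qquad \psi_{t+1}=(1+\mu_t-\lambda_\star)\bigl(\psi_t+\theta_t(\psi_t-\psi_{t-1})\bigr).
$$

**Lemma B.4.** *Let $t\le T$, and suppose that $E_j\le2\nu_jS_j$ for all $j\le t$. Then $\psi$ is admissible on $[0,t]$, and $\psi_t\le Ce^L\psi_j$ for $1\le j\le t$.*

*Proof.* Let $\phi_j=Z_{\nu_j}(x_j)^Tv_j$. By Lemma B.1, the vectors $v_j$, $v_{j+1}$ and $g_j$ have norm $O(\sqrt{\nu_jS_j})$. Part 2 of Lemma B.3 gives $|\phi_j|\le C\zeta\gamma_j$. It also shows that both $Z_{\nu_{j+1}}(x_{j+1})$ and $Z_{\nu_j}(x_j)$ lie within $C\gamma_j/\sqrt{S_j}$ of $Z_{\nu_j}(y_j)$. Since $v_{j+1}=\theta_jv_j-g_j$, part 3 yields

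$$
\phi_{j+1}=\theta_j\phi_j+\mu_j+O(\zeta\gamma_j^2).
$$

Now put $w_j=1-\psi_{j-1}/\psi_j$, so that

$$
1-w_{j+1}=\frac1{(1+\mu_j-\lambda_\star)(1+\theta_jw_j)} .
$$

We have $\lambda_\star\le\nu_j$ and $\mu_j^2\le C\nu_j$. As long as $|w_j|\le\frac12$, positivity of $\psi$ is preserved and

$$
w_{j+1}=\theta_jw_j+\mu_j+O(\nu_j+w_j^2).
$$

The term $\mu_j$ cancels in the difference $d_j=w_j-\phi_j$. For a numerical constant $K$, we thus have

$$
|d_{j+1}|\le(1-\gamma_j)|d_j|+K(\zeta\gamma_j^2+d_j^2),\qquad d_0=0 .
$$

If $16K^2\zeta\le1$, induction gives $|d_j|\le4K\zeta\gamma_j$, because $\gamma_{j+1}\ge\gamma_j(1-\gamma_j/2)$. Hence $|w_j|\le C\zeta\gamma_j\le c_1\gamma_j$, and $\psi$ is admissible.

Finally, let $Q_j=x_j^{(1)}/\psi_j$. Equations (4) and (17) give

$$
Q_{j+1}-Q_j=\hat\theta_j(Q_j-Q_{j-1})+e^{-L}/\psi_{j+1},\qquad Q_{-1}=Q_0=0 .
$$

So $Q$ is increasing, and $Q_t\ge e^{-L}/\psi_j$ for $1\le j\le t$. Since $x_t^{(1)}\le C$ by (19), the growth bound follows. ∎

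### B.3 Completing the proof

**Times up to $T$.** We claim that

$$
E_t\le\nu_tS_t\qquad\text{for all }t\le T. \tag{20}
$$

Suppose that $t$ is the first index at which this fails. By Lemma B.1, the energy is nonincreasing through time $t$. We have $E_0\le\zeta^2/8\le\nu_jS_j$ for $j\le r$, so $t>r$. Also $E_t\le\nu_{t-1}S_{t-1}\le2\nu_tS_t$, so Lemma B.4 applies.

Let $t_0=\lceil t/2\rceil$. For $t_0\le j\le t$, we have $\gamma_j\le2\gamma_t$ and $E_j\ge E_t>\nu_tS_t$. Part 1 of Lemma B.3, with $\nu=\nu_t$, then gives $V_j\le CE_j/\nu_t$. Therefore

$$
\sum_{j=t_0}^{t-1}\frac{E_j}{\gamma_jV_j}\ge c\,\frac{t\nu_t}{\gamma_t}\ge c\zeta^2r. \tag{21}
$$

The same part, with $\nu=\nu_{t_0}$, gives $V_{t_0}\le CS_{t_0}\le CS_t$. Applying Lemma B.2 with $u=\psi$, we find

$$
E_t\le\gamma_t^2V_t\le Ce^{L-c\zeta^2r}\gamma_t^2S_t\le\nu_tS_t
$$

by our choice of $r$. This contradiction proves (20). In particular, for $t\le T$ we have $F(x_t)\le\gamma_t^2$, and $\|x_t\|\le C$ by (19).

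**Times after $T$.** By (2), $E_j\ge\lambda_\star M_j$. Since $\nu_T\le2\lambda_\star$, this gives $V_j\le CE_j/\nu_T$ for $j\le T$. So (21) also holds with $t=T$. Lemmas B.2 and B.4, together with (19), yield

$$
V_T\le Ce^{L-c\zeta^2r}.
$$

Suppose that $V_j\le\lambda_\star^2$ for $T\le j<t$. For these $j$ we have $E_j\le\nu_j$ and

$$
\mu_j\le\rho\|y_j-x_\star\|\le3\rho\sqrt{V_j}\le\lambda_\star .
$$

The sequence $u\equiv1$ is therefore admissible on $[T,t]$, and Lemma B.2 gives

$$
V_t\le Ce^{L-c\zeta^2r}\le e^{-c\zeta^2r/2}\le e^{-2L}\le\lambda_\star^2 .
$$

By induction, this holds for all $t\ge T$. Consequently $\|x_t\|\le2$ and $F(x_t)\le\gamma_t^2e^{-c\zeta^2r/2}$ for all such $t$. Since $T\le r/\sqrt{\lambda_\star}$, undoing the normalization completes the proof. ∎
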